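# Consistent Counterfactual Explainers Minimize Additive Cost Plus a Plausibility Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Most counterfactual explainers return the closest instance that receives a different decision, and they differ in what they mean by "closest". Existing axioms identify the type of these explanations but leave that choice unconstrained.

We show that two qualitative axioms determine its form. The first says that ruling out some options does not reorder the others. The second says that making a change required by every option does not alter the advice. Suppose that an explainer treats three numerical features in a regular way, all other features being arbitrary. It then satisfies the two axioms if and only if it minimizes a sum of per-feature costs plus a penalty on the proposed instance. The objective is essentially unique. The advice stays on target while the user follows it one feature at a time exactly when the costs obey the triangle inequality. If partial progress on a feature is allowed, the cost on ordered features must be a Manhattan distance. Counterexamples show that none of the regularity assumptions can be dropped.

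## 1 Introduction

A counterfactual explanation tells a person what would overturn a decision: "raise your income by 12K and your savings by 5K, and the loan is granted". Many changes would usually work, so the explainer has to choose, and it typically does so by minimizing an objective. Wachter et al. [19] use a weighted Manhattan distance. Later proposals use Gower's distance, count the modified features [5], or add a penalty for implausible instances [7, 18]. These choices decide what people are told to do, and they have been criticized as resting on unexamined assumptions [3].

Amgoud and Cooper [1] recently gave an axiomatic account of counterfactuals. They distinguish five types and show that almost all existing explainers produce the same one, *credulous sufficient reasons*. Within this type, their axioms admit every rule that picks a non-empty set of valid changes. They leave open the characterization of explainers of a given type that have further desirable properties. The point on which existing explainers actually disagree is therefore not covered by the theory.

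This paper derives the objective from axioms that compare the advice given in related situations. It makes four contributions.

1. It proves a **representation theorem**. For explainers with three regular numerical features, two axioms are equivalent to minimizing
$$\sum_i c_i(x_i,y_i)+p(y),$$
where $x$ is the user's instance and $y$ the proposed one. Neither axiom mentions a cost or a sum.
2. It characterizes the explainers whose advice **does not change while it is being followed**. Their costs satisfy the triangle inequality.
3. It shows that allowing partial progress singles out **Manhattan distance**, up to a rescaling of each feature.
4. It shows that **each regularity assumption is needed**, and that three features cannot be replaced by two.

Section 2 fixes notation and Section 3 states the axioms. Sections 4 and 5 contain the representation theorems, Section 6 gives their limits, and Section 7 reviews earlier work. Proofs are in the appendix.

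## 2 Background

We use the framework of [1]. Each feature $i\in\{1,\dots,n\}$ has a *range* $X_i$ of at least two values, and $X=X_1\times\dots\times X_n$. A *theory* $\mathbb T$ selects a finite domain of at least two values inside each range, and a finite set of at least two classes. Its feature space $\mathbb F(\mathbb T)\subseteq X$ is the product of the domains. Every theory is thus finite, but a numerical feature can be discretized in many ways.

An instance $x$ is identified with its set of *literals* $(i,x_i)$. We write $x[i:=v]$ for $x$ with its $i$-th value replaced by $v$. A *query* is a triple $Q=\langle\mathbb T,\kappa,x\rangle$, where $\kappa$ is a surjective classifier on $\mathbb F(\mathbb T)$ and $x\in\mathbb F(\mathbb T)$. Its *alternatives* are
$$\mathrm{Alt}(Q)=\{y\in\mathbb F(\mathbb T):\kappa(y)\ne\kappa(x)\}.$$
Every finite non-empty $B\subseteq X\setminus\{x\}$ is the set of alternatives of some query with instance $x$. The feature space of that query can be chosen to contain any finitely many further points.

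An *explainer* $\mathbf L$ maps each query to a set of partial assignments. By [1, Theorem 8], it satisfies Success, Novelty and Weak Validity iff $\mathbf L(Q)$ is always a non-empty subset of $\{y\setminus x:y\in\mathrm{Alt}(Q)\}$. **All explainers below are assumed to satisfy these three axioms.** Such an explainer is determined by its *targets*,
$$\mathrm{Tg}(Q)=\{y\in\mathrm{Alt}(Q):y\setminus x\in\mathbf L(Q)\}.$$

**Definition 1.** A function $U:X^2\to\mathbb R$ is an *objective* of $\mathbf L$ if, for every query $Q$ with instance $x$, $\mathrm{Tg}(Q)$ is the set of minimizers of $U(x,\cdot)$ on $\mathrm{Alt}(Q)$.

Some features may be declared *ordered*, in which case their range carries a linear order.

## 3 Axiomatic Framework

A *step* from $Q=\langle\mathbb T,\kappa,x\rangle$ sets one feature $i$ to a value $v$ of its domain without changing the decision. It leads to the query $Q'=\langle\mathbb T,\kappa,x[i:=v]\rangle$, which has the same alternatives. The last three axioms of Table 1 quantify over all steps.

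| Axiom | Requirement |
|---|---|
| *Consistency* | If $Q_1,Q_2$ have the same instance, $\mathrm{Alt}(Q_2)\subseteq\mathrm{Alt}(Q_1)$ and $\mathrm{Tg}(Q_1)\cap\mathrm{Alt}(Q_2)\neq\emptyset$, then $\mathrm{Tg}(Q_2)=\mathrm{Tg}(Q_1)\cap\mathrm{Alt}(Q_2)$. |
| *Core Independence* | If $y_i=v$ for all $y\in\mathrm{Alt}(Q)$, then $\mathrm{Tg}(Q')=\mathrm{Tg}(Q)$. |
| *Persistence* | If $y\in\mathrm{Tg}(Q)$ and $v=y_i$, then $y\in\mathrm{Tg}(Q')\subseteq\mathrm{Tg}(Q)$. |
| *Gradual Persistence* | Persistence holds, and its conclusion also holds when $y\in\mathrm{Tg}(Q)$, $i$ is ordered and $v$ lies between $x_i$ and $y_i$. |

*Table 1: Axioms relating different queries.*

Consistency is Arrow's choice axiom [2]. Options may disappear because the classifier becomes stricter or because they are not actionable. If some targets survive, they are the new targets.

Core Independence concerns a literal shared by all alternatives. For a binary classifier this is a core literal of the other class, hence a *global necessary reason* for it in the sense of [1]. The user must adopt this literal anyway, so adopting it first should not affect the rest of the advice.

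Persistence says that a user who completes one recommended change and asks again is not sent elsewhere. Gradual Persistence extends this guarantee to changes that are only partly completed.

**Example 1.** Consider three real features (income, savings, repaid debt) and $x=(0,0,0)$. In each case the alternatives are $y$ and $z$.

- Let $y=(12,5,0)$ and $z=(12,0,9)$. Use Euclidean distance plus a penalty with $p(y)=3$ and $p(z)=0$. The scores are $16$ and $15$, so the target is $z$. After the unavoidable step to $(12,0,0)$ they are $8$ and $9$. Core Independence fails.
- Let $y=(2,2,0)$ and $z=(3,0,0)$. Euclidean distance selects $y$. After the recommended step to $(2,0,0)$ it selects $z$. Persistence fails.
- Let $y=(2,1,0)$ and $z=(1,0,1)$. Counting modified features selects both. After the step to $(1,0,0)$ it drops $y$. Gradual Persistence fails.

**Proposition 1.** Gradual Persistence $\Rightarrow$ Persistence $\Rightarrow$ Core Independence.

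For $y,z\neq x$, write $y\preceq_x z$ if $y$ is a target of every query with instance $x$ and alternatives $\{y,z\}$. The strict part of this relation is $\prec_x$. Two points are *tied* if the relation holds both ways.

**Proposition 2** (after Arrow [2]). Under Consistency, $\preceq_x$ is a total preorder on $X\setminus\{x\}$, and the targets of a query with instance $x$ are its $\preceq_x$-least alternatives.

Extracting numbers from choices requires some features that can vary finely and widely.

**Definition 2.** An explainer *has three scales* if three features, numbered $1,2,3$, have real intervals as ranges and the following conditions hold.

- **(S1) No needless change.** If $i\le3$, $y_i\ne x_i$ and $y[i:=x_i]\ne x$, then $y[i:=x_i]\prec_x y$.
- **(S2) Unbounded cost.** For all $i\le 3$ and all $x,y,z$ with $z\neq x$, some $v\ne x_i$ satisfies $z\prec_x y[i:=v]$.
- **(S3) Continuity.** The relation $y\prec_x z$ survives all sufficiently small changes to the first three coordinates of $x$, $y$ and $z$.

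These conditions hold for every weighted $\ell_q$ distance on $\mathbb R^n$ with $n\ge3$ and $q<\infty$. They also hold for $\|y-x\|_1+p(y)$ when $p$ has Lipschitz constant below $1$ in each of the three features. Nothing is assumed about the remaining features, which may be Boolean, categorical or numerical.

## 4 Additive Explainers

**Definition 3.** An objective is *additive* if
$$U(x,y)=\sum_{i=1}^n c_i(x_i,y_i)+p(y)$$
for some $p:X\to\mathbb R$ and $c_i:X_i^2\to\mathbb R$ with $c_i(v,v)=0$. An explainer is *additive* if it has such an objective.

The costs $c_i$ form the local part of the objective. The penalty $p$ is global: it is the same for all users and may involve any interaction between features. In practice it measures implausibility.

**Theorem 1.** An explainer with three scales satisfies Consistency and Core Independence **iff** it is additive. Any two of its additive objectives are related by $U'(x,y)=\alpha U(x,y)+\beta(x)$ for some constant $\alpha>0$ and some function $\beta$.

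Consistency alone gives each user a separate ranking. The theorem shows that Core Independence forces all of them onto one numerical scale. In particular, the net effort $U(x,y)-U(x,x)$ is determined up to a single factor common to all users. Comparisons of average net effort between groups therefore do not depend on which additive objective is used.

The proof constructs addition from round trips. A user who changes a feature and changes it back has wasted some effort, and this waste can be read from the rankings as a shift of their levels. Round trips on different features commute. With three features, this forces the shifts to be the translations of a half-line.

Theorem 1 also describes additive explainers that have no scales, such as those on purely categorical data. Say that an explainer on $\mathbb R^3\times X$ *extends* $\mathbf L$ if, for every query $Q$ with instance $x$, it selects $\{0\}\times\mathrm{Tg}(Q)$ on queries with instance $(0,x)$ and alternatives $\{0\}\times\mathrm{Alt}(Q)$.

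**Theorem 2.** An arbitrary explainer is additive **iff** it has an extension that satisfies Consistency and Core Independence and has the three new features as scales.

**In summary,** an explainer with three scales that obeys the two axioms can express interactions between features only through a penalty that ignores where the user starts.

## 5 Persistent Explainers

### 5.1 Completed Changes

**Theorem 3.** An explainer with three scales satisfies Consistency and Persistence **iff** it has an additive objective whose costs are non-negative and satisfy
$$c_i(a,w)\le c_i(a,v)+c_i(v,w)\qquad\text{for all }a,v,w\in X_i.$$

### 5.2 Partial Changes

**Theorem 4.** An explainer with three scales satisfies Consistency and Gradual Persistence **iff** it has an objective
$$\sum_{i\text{ ordered}}|\varphi_i(x_i)-\varphi_i(y_i)|\;+\sum_{i\text{ unordered}}c_i(x_i,y_i)\;+\;p(y),$$
where each $\varphi_i:X_i\to\mathbb R$ is non-decreasing and each $c_i$ is as in Theorem 3.

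This is the shape of Gower's distance, with a penalty added. The "if" parts of Theorems 1, 3 and 4 do not use scales. Together with Example 1 they give Table 2.

| Objective on $\mathbb R^n$ | Core Independence | Persistence | Gradual Persistence |
|---|:-:|:-:|:-:|
| $\lVert y-x\rVert_2+p(y)$ | × | × | × |
| $\lVert y-x\rVert_2^2+p(y)$ | ✓ | × | × |
| $\lVert y-x\rVert_0+p(y)$ | ✓ | ✓ | × |
| $\lVert y-x\rVert_1+p(y)$ | ✓ | ✓ | ✓ |

*Table 2: A tick means that the axiom holds for every $p$, a cross that it fails for some $p$.*

### 5.3 Distance-Based Explainers

Following [1], let $\mathbf L_d$ be the explainer whose objective is a distance $d$. The next result does not assume the triangle inequality.

**Theorem 5.** Let $X=\mathbb R^n$ with $n\ge3$ and all features ordered. Let $d:X^2\to[0,\infty)$ be continuous, symmetric and zero exactly on the diagonal, with $d(x,y)\to\infty$ as $\|y\|\to\infty$ for each $x$. Then $\mathbf L_d$ satisfies Gradual Persistence **iff**
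$$d(x,y)=g\Big(\sum_i|\varphi_i(x_i)-\varphi_i(y_i)|\Big)$$
for strictly increasing functions $g,\varphi_1,\dots,\varphi_n$.

**In summary,** among these distances, only rescaled Manhattan distances never redirect a user who is following the advice.

## 6 Limits of the Characterization

**Theorem 6.** In each of the following settings, some non-additive explainer satisfies Consistency and Core Independence.

1. There are five Boolean features. Here the explainer even satisfies Persistence.
2. There are two real features, and (S1)–(S3) hold for them.
3. Three of the features are real, and any prescribed two of (S1)–(S3) hold for them.

The first item shows that the axioms do not force additivity on a single finite feature space. This is why we consider all discretizations of the ranges.

The axioms also restrict the scope of the results. Consistency can fail for explainers that optimize the diversity of the returned set, or that list all subset-minimal changes. If Core Independence is not wanted for an immutable feature, the theorems can be applied separately for each of its values.

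## 7 Related Work

### 7.1 Counterfactual Explainers

Amgoud and Cooper [1, Theorem 9] represent the explainers studied here by faithful rankings. Their ranking may depend on the whole query, including the classifier, so it places no restriction on closeness. Ignatiev, Stuckey and Marques-Silva [11] study closest-world counterfactuals with Hamming distance taken as given. In belief change, Katsuno and Mendelzon [12] characterize update by one order per world, and Lehmann, Magidor and Schlechta [14] characterize revision by an abstract distance. Neither result decomposes the distance over features.

The closest work on persistence is by Zhou [20], who introduced stability under partial fulfillment of a counterfactual. Our two persistence axioms adapt that idea. Zhou proved that minimizers of a rescaled Manhattan distance, with a 0/1 cost on categorical features, are stable. This is essentially the easy direction of Theorem 4 without a penalty. In Zhou's model the numerical features advance proportionally, whereas ours advance independently. Theorems 4 and 5 prove the converse for the latter model.

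### 7.2 Additive Representations

Debreu [6] obtains an additive utility from a single order that is separable across coordinates. Our rankings need not be separable, because of $p$. Additivity appears only in how they vary with $x$. Axiomatic studies of similarity [4, 17] treat additive and Manhattan metrics, but they start from an order on pairs of points and assume separability. An explainer never compares pairs with different starting points.

Guney and Richter [9] axiomatize utility minus a switching cost on sets without product structure. Sagi [16] studies a relative of Persistence in which the reference point jumps to the chosen option. Theorem 1 resembles Roberts' theorem on affine maximizers [15], where, however, numerical valuations are part of the input. Our proof uses a version of the Eckmann–Hilton argument [8], and Hölder's theorem [10] that every Archimedean totally ordered group embeds in $(\mathbb R,+,\le)$.

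## 8 Conclusion

Given three scales, the familiar objective of per-feature cost plus implausibility is the only one compatible with two weak requirements on advice. Asking that advice remain stable while it is followed then yields the triangle inequality and Manhattan distance. The axioms leave the individual costs and the penalty free, so these are the parts that must come from data or from the user.

Two questions remain open. One is to find an analogous theorem for explainers that return diverse sets. The other is to treat the sceptical and global types of [1], whose explanations describe regions of the feature space.

## A Proofs of Propositions

**Proof of Proposition 1.** The first implication holds by definition. If all alternatives have value $v$ on feature $i$, then Persistence applies to every target, so $\mathrm{Tg}(Q)\subseteq\mathrm{Tg}(Q')\subseteq\mathrm{Tg}(Q)$. ∎

**Proof of Proposition 2.** Fix $x$. By Consistency, the targets depend only on the set $B$ of alternatives. Call them $C(B)$.

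If $y\in C(B)$ and $z\in B$, then $C(\{y,z\})=C(B)\cap\{y,z\}$. Hence $y\preceq_xz$, and $z\preceq_xy$ iff $z\in C(B)$. So $C(B)$ is the set of least elements of $B$.

Totality follows from Success. For transitivity, let $w\preceq_xy\preceq_xz$ and $B=\{w,y,z\}$. If $z\in C(B)$ then $y\in C(B)$, and if $y\in C(B)$ then $w\in C(B)$. As $C(B)$ is non-empty, $w\in C(B)$, so $w\preceq_xz$. ∎

## B Proofs of Lemmas

The *$i$-line through $y$* is $\{y[i:=v]:v\in X_i\}$. Two points are *neighbours* if they differ on exactly one feature. A point $w$ is a *mixture* of $x$ and $y$ if $w_i\in\{x_i,y_i\}$ for all $i$.

**Lemma 1.** Let $g$ be a strictly increasing real function on a real interval that is unbounded above. If $g(r+\rho)-g(r)$ is independent of $r$ for every $\rho>0$, then $g$ is affine.

*Proof.* The increment is an additive and increasing function of $\rho$, hence linear. ∎

**Lemma 2.** Let $Y$ be a product of three non-degenerate real intervals. Let each $x\in Y$ carry a total preorder $\preceq_x$ on $Y$ such that:

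- (H1) $x\prec_xy$ for all $y\neq x$;
- (H2) if $y_i=z_i$, the truth of $y\preceq_xz$ does not depend on $x_i$;
- (H3) the set $\{(x,y,z):y\prec_xz\}$ is open in $Y^3$;
- (H4) for all $x,z,i$, some $v$ satisfies $z\prec_xx[i:=v]$.

Then there is a function $D:Y^2\to\mathbb R$, unique up to a positive factor, such that:

- (i) $y\preceq_xz$ iff $D(x,y)\le D(x,z)$;
- (ii) $D(x,y)=D(x,w)+D(w,y)$ for every mixture $w$ of $x$ and $y$.

Moreover:

- (iii) on the $i$-line through $y$, the function $D(x,\cdot)$ has range $[D(x,y[i:=x_i]),\infty)$;
- (iv) for each $x$, the sum $D(x,x')+D(x',x)$ takes every positive value as $x'$ runs over the neighbours of $x$.

*Proof.* **Step 1: levels.** Let $\Lambda_x$ be the linearly ordered set of tie classes of $\preceq_x$. Write $\langle y\rangle_x$ for the class of $y$, called its *level*, and $0$ for $\langle x\rangle_x$.

The order on $\Lambda_x$ is dense. Indeed, if no level lay between $\langle y\rangle_x<\langle z\rangle_x$, the open sets $\{w:w\prec_xz\}$ and $\{w:y\prec_xw\}$ would disconnect $Y$.

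If $w$ is a mixture of $x$ and $y$, then $w\preceq_xy$. To see this, use (H2) to move $x$ to $w$ one feature at a time, and apply (H1). We claim that
$$\text{the levels on the $i$-line through $y$ are exactly those }\ \ge\langle y[i:=x_i]\rangle_x. \tag{1}$$
No lower level occurs, by the remark on mixtures. Now let $y[i:=x_i]\preceq_xz$. The sets $\{v:y[i:=v]\preceq_xz\}$ and $\{v:z\preceq_xy[i:=v]\}$ are closed and cover the interval. The first contains $x_i$. The second is non-empty by (H4), since $x[i:=v]\preceq_xy[i:=v]$. By connectedness they meet, which proves (1).

**Step 2: transfer maps.** For neighbours $x,x'$ that differ on $i$, define $F_{xx'}:\Lambda_{x'}\to\Lambda_x$ by
$$F_{xx'}(\langle y\rangle_{x'})=\langle y\rangle_x\qquad\text{for all $y$ with }y_i=x'_i.$$
By (H2), this map is well defined and strictly increasing. Applying (1) to a $j$-line through $x'$, with $j\neq i$, shows that it is defined on all of $\Lambda_{x'}$ and has image $\{t:t\ge\langle x'\rangle_x\}$. Let $F_{xx}$ be the identity.

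For a walk $\pi=(x^0,\dots,x^m)$ through successive neighbours, put
$$F_\pi=F_{x^0x^1}\circ\dots\circ F_{x^{m-1}x^m}.$$
This map is strictly increasing, with image $\{t:t\ge F_\pi(0)\}$. If $\pi$ goes from $x$ to $y$ and changes each feature at most once, the definition gives
$$F_\pi(0)=\langle y\rangle_x. \tag{2}$$

We also have an *exchange rule*: swapping two consecutive moves on different features does not change $F_\pi$. Indeed, suppose that the two moves lead from $x$ to $w$, and let $k$ be the third feature. In either order, their composite sends $\langle y\rangle_w$ to $\langle y\rangle_x$ for every $y$ on the $k$-line through $w$. By (1), these points realize all of $\Lambda_w$.

**Step 3: round trips reach every level.** Fix $x$ and features $i\neq j$. Put $x^v=x[i:=v]$ and
$$\rho(v)=F_{xx^v}F_{x^vx}(0)=F_{xx^v}(\langle x\rangle_{x^v}).$$
Then $\rho(x_i)=0$, and $\rho(v)>\langle x^v\rangle_x$ for $v\ne x_i$. Let $t=\langle z\rangle_x>0$. We have
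$$\begin{aligned}
\rho(v)<t&\iff\exists u:\ x\prec_{x^v}x^v[j:=u]\ \text{ and }\ x^v[j:=u]\prec_xz,\\
\rho(v)>t&\iff\exists u:\ x^v[j:=u]\prec_{x^v}x\ \text{ and }\ z\prec_xx^v[j:=u].
\end{aligned}$$
From right to left, apply $F_{xx^v}$ to the first comparison. From left to right, use density and (1) to choose $u$. In the first case, take $\langle x^v[j:=u]\rangle_x$ strictly between $\rho(v)$ and $t$. In the second, take it strictly between $\max(t,\langle x^v\rangle_x)$ and $\rho(v)$.

By (H3), the sets $\{v:\rho(v)<t\}$ and $\{v:\rho(v)>t\}$ are therefore open. The first contains $x_i$, and the second is non-empty by (H4). By connectedness, $\rho(v)=t$ for some $v$.

**Step 4: addition of levels.** Fix $x$. Let $M_i$ be the monoid of maps $F_\pi$, where $\pi$ is a closed walk at $x$ that moves only feature $i$. By the exchange rule, elements of $M_i$ and $M_j$ commute when $i\ne j$. By Step 3, for each $i$, every level equals $h(0)$ for some $h\in M_i$.

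Suppose that $f\in M_i$ and $g\in M_j$ satisfy $f(0)=g(0)$, where $i=j$ is allowed. Choose $k\notin\{i,j\}$. Given a level $t$, take $h\in M_k$ with $h(0)=t$. Then
$$f(t)=fh(0)=hf(0)=hg(0)=gh(0)=g(t).$$
So $f=g$. It follows that $M_1=M_2=M_3$, that this monoid $M$ is commutative, and that each level $s$ has a unique $f_s\in M$ with $f_s(0)=s$. The map of any closed walk at $x$ lies in $M$, as we see by sorting its moves by feature.

Define $s\oplus t=f_s(t)=f_sf_t(0)$. This operation is commutative, associative and strictly increasing in each argument, with identity $0$. If $s\le t$, then $t=s\oplus r$ for some $r$, by Step 2. Thus $\Lambda_x$ is the non-negative cone of a totally ordered abelian group.

This group is Archimedean. Let $s>0$, and let $I$ be the set of levels below some multiple of $s$. It has no greatest element. If $t\notin I$, then $t=s\oplus r$ with $r<t$ and $r\notin I$, so the complement of $I$ has no least element. Both sets thus have open preimages in $Y$. By connectedness, the complement is empty.

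By Hölder's theorem, there is an additive and strictly increasing map $\Lambda_x\to[0,\infty)$. Its image is the non-negative part of a subgroup of $\mathbb R$, which is dense because $\Lambda_x$ is densely ordered. If the image omitted some $r>0$, the points with values below and above $r$ would form two open sets disconnecting $Y$.

We may therefore identify $(\Lambda_x,\oplus)$ with $([0,\infty),+)$. Every closed walk then acts as a translation.

**Step 5: a common unit.** Let $x,x'$ be neighbours that differ on $i$, and let $t>0$. Translation of $\Lambda_{x'}$ by $t$ is realized by a closed walk on a feature $j\ne i$. The same moves, started at $x$, translate $\Lambda_x$ by some $t^*$. The exchange rule gives $F_{xx'}(r+t)=F_{xx'}(r)+t^*$ for all $r$. By Lemma 1, $F_{xx'}$ is affine.

Every $F_\pi$ is thus affine, and closed walks have slope $1$. Appending a fixed return walk shows that the slope of a walk from $x$ to $y$ is a number $\sigma(x,y)>0$ that depends only on the endpoints. Fix $o\in Y$ and multiply the coordinate on each $\Lambda_x$ by $\sigma(o,x)$. Since $\sigma(o,x)\sigma(x,x')=\sigma(o,x')$, every $F_\pi$ becomes a translation.

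Put $D(x,y)=\langle y\rangle_x$. Property (i) is immediate, and (ii) follows from (2) by concatenating walks. Property (iii) is (1), and (iv) is Step 3.

**Step 6: uniqueness.** Let $D'$ satisfy (i) and (ii). Then $D'(x,\cdot)=g_x\circ D(x,\cdot)$, where $g_x$ is strictly increasing on $[0,\infty)$ and $g_x(0)=0$. Let $x,x'$ be neighbours that differ on $i$. Applying (ii) along a $j$-line through $x'$, with $j\ne i$, gives
$$g_x(D(x,x')+r)=D'(x,x')+g_{x'}(r)\qquad(r\ge0).$$
Use this identity in both directions. By (iv) and Lemma 1, each $g_x$ is linear. The identity also shows that neighbours have the same slope. ∎

For the next lemma and the proof of Theorem 1, let $\mathbf L$ have three scales and satisfy Consistency and Core Independence. The latter gives:

> **(CI)** If $y_i=z_i=v$ and neither $x$ nor $x[i:=v]$ lies in $\{y,z\}$, then $y\preceq_xz$ iff $y\preceq_{x[i:=v]}z$.

Write $X=Y\times Z$, where $Y=X_1\times X_2\times X_3$. If $n=3$, then $Z$ is a single point. The *slice* of $b\in Z$ is $Y\times\{b\}$.

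**Lemma 3.** Fix a slice. For each $x$ in it, restrict $\preceq_x$ to the slice and add $x$ as the unique least element. These preorders satisfy (H1)–(H4).

*Proof.* (H1) holds by construction, and (H4) follows from (S2).

For (H2), let $y\neq z$ and $y_i=z_i$. It suffices to compare $x$ with $x'=x[i:=y_i]\ne x$. Then $x\notin\{y,z\}$. If also $x'\notin\{y,z\}$, use (CI). Otherwise, say $x'=y$. Then $y\prec_{x'}z$ by construction. Also $y\prec_xz$ by (S1), because $y$ arises from $z$ by resetting the other two scales to their values in $x$.

For (H3), let $y\prec_xz$. If $y\neq x$, use (S3). Suppose that $y=x$. Choose a scale $j$ with $z_j\ne x_j$, a scale $k\neq j$ and a value $u\ne x_k$. Put $x^*=x[k:=u]$.

On the $j$-line through $x$, the preorders $\preceq_x$ and $\preceq_{x^*}$ agree by (H2). This line avoids $x^*$, so (S3) applies to it. By connectedness, it contains a point $w$ with $x\prec_xw\prec_xx[j:=z_j]$. Hence $x\prec_{x^*}w$ and, by (S1), $w\prec_xz$.

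Let $(x',y',z')$ be close to $(x,x,z)$, and put $w'=y'[j:=w_j]$, which is close to $w$. By (S3), we have $y'\prec_{x'[k:=u]}w'$ and $w'\prec_{x'}z'$. Since $y'_k=w'_k$, (H2) gives $y'\prec_{x'}w'$. Thus $y'\prec_{x'}z'$. ∎

## C Proofs of Theorems

### Proof of Theorem 1

Any explainer with an objective satisfies Consistency. If the objective is additive, a step on a feature where all alternatives agree shifts all their scores equally. This gives Core Independence.

Conversely, assume the two axioms. Lemmas 2 and 3 give a function $D_b$ on $Y^2$ for each $b\in Z$. Put $\rho_b(s,s')=D_b(s,s')+D_b(s',s)$. Fix neighbours $s^0,s^1\in Y$, and normalize so that $\rho_b(s^0,s^1)=1$ for all $b$.

**Step 1: one slice seen from any instance.** Let $x=(s,a)$. On the points $(t,b)\ne x$ of the slice of $b$, the preorder $\preceq_x$ is represented by $D_b(s,t)$. For two points with $t\neq s$, this follows from (CI) by moving $a$ to $b$ one feature at a time. When $b\ne a$, the point $(s,b)$ is strictly least by (S1).

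If $y\neq x$ and $y\preceq_xz$, then $z$ is tied with a point in the slice of $y$. Indeed, $y$ differs from $x$ on some feature $m$. For a scale $j\neq m$, the $j$-line through $y$ avoids $x$. By (S2), (S3) and connectedness, it contains a point tied with $z$.

**Step 2: comparing slices.** Fix $a,b,b'\in Z$. Define a partial function $\theta_s$ by
$$\theta_s(D_b(s,t))=D_{b'}(s,t')\quad\text{whenever $(t,b)$ and $(t',b')$ are tied at $(s,a)$},$$
both points being different from $(s,a)$. By Step 1, $\theta_s$ is well defined and strictly increasing. Its domain $J_s$ is a non-empty interval that is unbounded above.

Let $s,s'$ be neighbours that differ on $i$, and let $r\in J_{s'}$. By (iii), choose $t,t'$ on a $j$-line through $s'$, with $j\ne i$, such that $D_b(s',t)=r$ and $D_{b'}(s',t')=\theta_{s'}(r)$. The points $(t,b)$ and $(t',b')$ are tied at $(s',a)$. They share the value $s'_i$, so by (CI) they are tied at $(s,a)$. Using (ii), we get $r+D_b(s,s')\in J_s$ and
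$$\theta_s\big(r+D_b(s,s')\big)=\theta_{s'}(r)+D_{b'}(s,s'). \tag{3}$$
Applying (3) in both directions gives
$$\theta_s\big(r+\rho_b(s,s')\big)=\theta_s(r)+\rho_{b'}(s,s')\qquad(r\in J_s).$$
By (iv) and Lemma 1, $\theta_s$ is affine. By (3), its slope does not depend on $s$. By the normalization, the slope is $1$.

Fix $b^0\in Z$. For $x=(s,a)$, let $q(x,b)$ be the constant $\theta_s(r)-r$ obtained for the pair $(b,b^0)$. Transitivity of ties at large levels shows that the constant for a pair $(b,b')$ is $q(x,b)-q(x,b')$. Define
$$W(x,(t,b))=D_b(s,t)+q(x,b).$$
Tied points have equal values of $W(x,\cdot)$. If $y\prec_xz$, then $z$ is tied with a point in the slice of $y$, so $W(x,y)<W(x,z)$. By Proposition 2, $W$ is an objective of $\mathbf L$.

**Step 3: additivity.** Let $x,x'\in X$ be neighbours that differ on a feature $i$, which need not be a scale. For $y=(t,b)$ with $y_i=x'_i$, put $\Delta(y)=W(x,y)-W(x',y)$. This depends only on $b$. That is clear if $i>3$, and it follows from (ii) if $i\le3$.

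In fact $\Delta$ is constant. Take two such points $y,z$ and a scale $j\ne i$. By (iii), we can modify $y_j$ and $z_j$ so that both differ from $x_j$ and $W(x,y)=W(x,z)$. This does not affect $\Delta(y)$ or $\Delta(z)$. By (CI), $W(x',y)=W(x',z)$, so $\Delta(y)=\Delta(z)$.

For arbitrary $y$, compare both $x$ and $x'$ with $x[i:=y_i]$. We obtain:
$$\text{if $x,x'$ differ only on $i$, then $W(x,y)-W(x',y)$ depends on $y$ only through $y_i$.} \tag{4}$$

Fix $o\in X$. The function $V(x,y)=W(x,y)-W(x,o)$ is again an objective, and it satisfies (4). Put
$$h_i(x,y)=V(x,y)-V(x[i:=o_i],y).$$
Let $\tilde x$ differ from $x$ only on a feature $m\neq i$. By (4), the difference $h_i(x,y)-h_i(\tilde x,y)$ depends on $y$ only through $y_i$. Regrouping its four terms shows that it also depends on $y$ only through $y_m$. It is therefore constant in $y$, and it vanishes at $y=o$.

Thus $h_i$ is a function of $(x_i,y_i)$ alone. Telescoping gives
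$$V(x,y)=V(o,y)+\sum_ih_i(x_i,y_i).$$
This is an additive objective, with $c_i(u,v)=h_i(u,v)-h_i(v,v)$ and $p(y)=V(o,y)+\sum_ih_i(y_i,y_i)$.

**Step 4: uniqueness.** Let $U$ be any additive objective of $\mathbf L$, with costs $c_i$ and penalty $p$. Put
$$D'_b(s,t)=\sum_{i\le3}c_i(s_i,t_i)+p(t,b)-p(s,b).$$
This function satisfies (ii).

Let $s,t$ be neighbours, and let $s^*$ be a neighbour of $s$ along a different scale. Then (S1) gives $D'_b(s^*,s)<D'_b(s^*,t)$, so $D'_b(s,t)>0$ by (ii). By (ii) again, $D'_b(s,t)>0$ for all $t\neq s$. Hence $D'_b$ satisfies (i), and Lemma 2 gives $D'_b=\alpha_bD_b$ with $\alpha_b>0$.

On the slice of $b$ we therefore have $U(x,\cdot)=\alpha_bW(x,\cdot)+\beta(x,b)$ for some $\beta(x,b)$. Any two slices contain tied points at every sufficiently large value of $W(x,\cdot)$. So neither $\alpha_b$ nor $\beta(x,b)$ depends on $b$. ∎

Step 4, together with (i) and (iii), gives the following fact for every additive objective $U$ of an explainer with three scales.

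> **(R)** For each scale $j$, the map $v\mapsto U(x,y[j:=v])$ has range $[U(x,y[j:=x_j]),\infty)$. It attains its minimum only at $v=x_j$.

### Proof of Theorem 2

Given an additive objective, add the cost $|u-v|$ on each of three new real features. This defines an additive extension satisfying (S1)–(S3). Conversely, an extension as in the statement is additive by Theorem 1. Setting the new features to $0$ in its objective gives an additive objective of the original explainer. ∎

### Proof of Theorems 3 and 4

Let $U$ be additive. Consider a step that changes feature $i$ from $a$ to $v$, and alternatives $y,z$ with $y_i=u$ and $z_i=w$. The step increases $U(x,z)-U(x,y)$ by
$$\Gamma=c_i(v,w)-c_i(a,w)-c_i(v,u)+c_i(a,u).$$

*Sufficiency.* For the objectives in the two theorems, every step towards $y$ covered by the corresponding axiom satisfies $c_i(a,u)=c_i(a,v)+c_i(v,u)$. Then $\Gamma\ge0$ by the triangle inequality. So a target $y$ remains a target, and every alternative strictly worse than $y$ remains strictly worse.

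*Necessity in Theorem 3.* By Proposition 1 and Theorem 1, there is an additive objective $U$. Fix $a,u,w\in X_i$ and a scale $j\neq i$. By (R), there are $x,y,z$ with
$$x_i=a,\quad y_i=u,\quad z_i=w,\quad y_j\ne x_j,\quad z_j\ne x_j,\quad U(x,y)=U(x,z).$$
In a query with instance $x$ and alternatives $\{y,z\}$, the point $y$ is a target, and every change of $x_i$ is a step. Hence $\Gamma\ge0$ for every step covered by the axiom. Taking $v=u$ gives the triangle inequality.

Fix $o\in X$. Replace each $c_i(a,u)$ by $c_i(o_i,a)+c_i(a,u)-c_i(o_i,u)$, and add $\sum_ic_i(o_i,y_i)$ to $p(y)$. This changes $U$ only by a function of $x$. The new costs are non-negative and still satisfy the triangle inequality.

*Necessity in Theorem 4.* Start from the costs just obtained. Let $i$ be ordered and let $v$ lie between $a$ and $u$. The inequality $\Gamma\ge0$ with $w=v$ gives $c_i(a,u)\ge c_i(a,v)+c_i(v,u)$, so equality holds.

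The cost is thus additive along increasing sequences and along decreasing sequences. Measuring from $o_i$, we obtain non-decreasing functions $\mu,\nu$ such that, for $a\le u$,
$$c_i(a,u)=\mu(u)-\mu(a),\qquad c_i(u,a)=\nu(u)-\nu(a).$$
Put $\varphi_i=(\mu+\nu)/2$ and $\psi_i=(\mu-\nu)/2$. Then, for all $a,u$,
$$c_i(a,u)=|\varphi_i(a)-\varphi_i(u)|+\psi_i(u)-\psi_i(a).$$
Absorb $\psi_i(y_i)$ into $p(y)$, and drop $\psi_i(x_i)$, which does not affect the minimizers. ∎

### Proof of Theorem 5

Sufficiency follows from the "if" part of Theorem 4. Conversely, assume Gradual Persistence. Consistency, (S2) and (S3) are immediate.

To prove (S1), let $y_i\neq x_i$ and $w=y[i:=x_i]\ne x$, and suppose that $d(x,y)\le d(x,w)$. With alternatives $\{y,w\}$, move from $x$ to $x'=\varepsilon x+(1-\varepsilon)w$ one feature at a time, where $0<\varepsilon<1$. Each move is a step towards $y$, so $d(x',y)\le d(x',w)$. Letting $\varepsilon\to0$ gives $d(w,y)=0$, a contradiction.

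By Theorem 4, after adding the irrelevant term $p(x)$, the explainer has the symmetric objective
$$U(x,y)=N(x,y)+p(x)+p(y),\qquad N(x,y)=\sum_i|\varphi_i(x_i)-\varphi_i(y_i)|.$$
By the intermediate value theorem for $d$, every $y\ne x$ is tied with a point other than $x$ on the $1$-line through $x$. So by (R), $U(x,\cdot)$ maps $X\setminus\{x\}$ onto $(2p(x),\infty)$. Hence
$$d(x,y)=H_x(U(x,y))$$
for an increasing bijection $H_x:[2p(x),\infty)\to[0,\infty)$, which is necessarily a homeomorphism.

It follows that $U(x,\cdot)$ is continuous. If $x,x'$ differ only on $i$, then $U(x,y)-U(x',y)$ equals $2\varphi_i(y_i)$ plus a constant for $x_i\le y_i\le x'_i$. So each $\varphi_i$ is continuous, and then so is $p$. For $x\ne x'$, the inequality $U(x,x')>2\max(p(x),p(x'))$ gives
$$|p(x)-p(x')|<N(x,x'). \tag{5}$$
In particular, each $\varphi_i$ is strictly increasing.

Take a compact segment of an $i$-line, and let $P$ be the maximum of $p$ on it. Let $x\neq x'$ lie on the segment. By (5) and continuity, some $w$ between them satisfies $N(x,w)+p(x)=N(x',w)+p(x')$.

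For $y$ on the $j$-line through $w$, where $j\neq i$ is a scale, $U(x,y)$ and $U(x',y)$ have a common value $t$. By symmetry of $d$ and $U$,
$$H_x(t)=d(x,y)=H_y(t)=d(x',y)=H_{x'}(t).$$
By (R), this covers every $t\ge U(x,w)$, and hence every $t\ge N(x,x')+2P$. Subdividing the segment finely, we get $H_x(t)=H_{x'}(t)$ for all $t>2P$ and all $x,x'$ on it.

Choose $x$ with $p(x)=P$ and let $t$ decrease to $2P$. Then $H_{x'}(2P)=0$, so $p(x')=P$. Thus $p$ is constant on every axis-parallel segment, and hence on $X$. It follows that $H_x$ is a single function $H$. Take $g(r)=H(r+2P)$. ∎

### Proof of Theorem 6

Each explainer below selects the least alternatives for a total preorder that depends only on $x$, so it satisfies Consistency.

**Item 1.** Kraft, Pratt and Seidenberg [13] constructed a linear order $<$ on the subsets of $\{1,\dots,5\}$ with three properties:

- the empty set is least;
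- $S<T$ iff $S\cup R<T\cup R$, whenever $R$ is disjoint from $S\cup T$;
- no assignment of additive weights induces the order.

Rank each alternative by the set of features on which it differs from $x$. Suppose that $S<T$ and that the user completes $i\in S$. If $i\in T$, then $S\setminus\{i\}<T\setminus\{i\}$. Otherwise $S\setminus\{i\}<S<T<T\cup\{i\}$. So Persistence holds.

Suppose that $U$ were an additive objective, and let $x^S$ be $x$ with the features in $S$ flipped. The average of $U(x,x^S)-p(x)$ over all $x$ is $\sum_{i\in S}\omega_i$, where $\omega_i=(c_i(0,1)+c_i(1,0))/2$. These weights would induce $<$ on non-empty sets. They would be positive, since $\{j\}<\{i,j\}$ for $j\ne i$. So they would induce the whole order, a contradiction.

**Item 2.** On $\mathbb R^2$, use the objective
$$\big(\tfrac12+\tfrac32|x_1-x_2|\big)\,|y_1-x_1|+|y_2-x_2|.$$
Conditions (S1)–(S3) are clear. Alternatives that agree on one feature are ranked by their distance to $x$ on the other, which gives Core Independence.

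Let $y=(10,0)$ and $z=(0,10)$. Then $y\prec_xz$ for $x\in\{(0,0),(1,1)\}$, and $z\prec_xy$ for $x\in\{(0,1),(1,0)\}$. For an additive objective, $U(x,y)-U(x,z)$ has the form $f_1(x_1)+f_2(x_2)$. Its sums over these two pairs of instances would be equal, a contradiction.

**Item 3.** On $\mathbb R^3\times\{0,1\}^5$, combine Manhattan distance on the real part lexicographically with the ranking of item 1. Both rankings are unaffected by a step on a shared feature, so Core Independence holds. The explainer is not additive, because it extends that of item 1. If the Boolean part has priority, (S1) and (S3) hold. If the real part has priority, (S1) and (S2) hold.

Finally, on $\mathbb R^3\times\{0,1\}$, put $r(y)=|y_1|+|y_2|+|y_3|$. Use the objective $r(y)^2$ when $x_4=y_4=1$, and $r(y)$ otherwise. Core Independence, (S2) and (S3) hold.

Let $x$ have real part $0$, and let $y=(t,1)$ and $z=(t,0)$ with $t\ne0$. They are tied when $x_4=0$. Under an additive objective, setting $x_4=1$ would shift their score difference by an amount independent of $t$. But it makes $y$ strictly better when $r(y)<1$ and strictly worse when $r(y)>1$. ∎
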